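# When Every Answer Counts: Learning Unobserved Scores from Biased Argmax Queries at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many systems let an outsider add a bias to $n$ hidden scores and observe only which alternative wins. Examples include a language model with a logit-bias option and an agent who is offered incentives. A query has $n$ possible answers, so recovering the normalized scores to accuracy $\varepsilon$ requires at least $(n-1)\log_n(1/2\varepsilon)$ queries. Carlini et al. (2024) gave such a bound for logit extraction and came within a factor of two of it in experiments, leaving open whether it can be attained. We prove that it is attained up to an additive term that does not depend on $\varepsilon$. This term is $O(n^2\log^2 n)$ for a deterministic policy, and $O(n\log^2 n)$ for a polynomial-time randomized policy with constant failure probability. The randomized policy computes its queries by a linear program that coincides with the slack-minimizing estimator of Dogan, Shen and Aswani (2023) with the roles of rewards and incentives exchanged. When a constant fraction of the answers is uniformly random, we show that the optimal rate is the Shannon capacity of the answer channel.

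## 1. Introduction

Learning a decision-maker's preferences from its choices is a recurring task in operations management and machine learning. In a basic version, an agent holds a hidden score for each of $n$ arms. A principal adds incentives to the scores and observes an arm with the largest total. Bisection on one arm at a time gains one bit per query, although an answer could carry $\log_2 n$ bits. To collect all of these bits, the principal has to solve two problems:

*i)* choosing incentives under which all $n$ answers are equally likely,

*ii)* ensuring that the information gained is spread evenly over all the scores.

Solving the first problem divides the volume of the set of candidate score vectors by $n$ in every round. However, a set of small volume can be long and thin. Moreover, equalizing the answers uses all $n-1$ degrees of freedom of a query, so none remain for correcting the shape. We show that no correction is needed, because equalizing queries shrink the long directions faster than the short ones.

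Our observation model is that of Dogan, Shen and Aswani (2023). They offer uniformly random incentives to a learning agent and fit the reward vector that explains the agent's choices with the least total slack. Their objective is the principal's regret, and they do not study query complexity. Their loss is symmetric in rewards and incentives. If their linear program is given random candidate *score vectors* and a perfectly even sequence of choices, it returns *incentives* that nearly equalize the answers. A bound on how far the answer cells overlap at a given resolution is the basis of our solution to the second problem.

### 1.1. Motivating Applications

#### 1.1.1. Logit Leakage from Language Models

Some language-model interfaces let users bias chosen tokens and return only the winning token. Morris et al. (2023) recover the logits from such an interface by bisection and use them to reconstruct hidden prompts. Carlini et al. (2024) use recovered logits to extract a model's final layer. A provider who relies on query limits needs to know how much a single answer can leak.

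#### 1.1.2. Preference Elicitation through Payments

A platform that offers payments for different actions must learn the agent's values for them. Scheid et al. (2024) do so by a separate bisection for each arm. Zhang et al. (2025) study the harder case of no-regret agents and use a counting argument for their lower bound. Our results determine the cost of this task for a best-responding agent.

### 1.2. Related Literature

#### 1.2.1. Logit Extraction

The closest work is Carlini et al. (2024). When $d$ tokens can be biased at once and the logits span a range $R$, their lower bound is about $\log(R/\varepsilon)/\log d$ queries per logit. Their "one-of-$n$" heuristic aims to make all answers equally likely under a box relaxation of the candidate set, so the idea of equalizing answers in this problem is theirs. It obtains 18 bits of precision with 3.7 queries per logit, which they find to be within a factor of two of optimal. We know of no earlier upper bound that matches the counting bound. Recent studies treat other aspects of the interface, such as floating-point effects (Chen and Gong 2026) and identifiability under logit capping (Ma et al. 2026).

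#### 1.2.2. Multidimensional Search

The gap between small volume and small error is a familiar obstacle. For paired comparisons, Canal et al. (2019) bound the posterior volume under equiprobable queries and leave a bound on the error to future work. For binary contextual search, Liu, Paes Leme and Schneider (2021) track the volumes of thickened copies of the candidate set. We borrow these volumes and integrate their logarithms over all scales. Our drift argument resembles those of Eskin and Margulis (2004) for random walks on spaces of lattices. The construction of cells of prescribed mass by convex minimization goes back to Aurenhammer, Hoffmann and Aronov (1998). In inverse optimization, the slack is known as the suboptimality loss (Mohajerin Esfahani et al. 2018).

#### 1.2.3. Search with Noisy Answers

In one dimension, noisy search can operate at channel capacity (Horstein 1963, Burnashev and Zigangirov 1974). Posterior matching extends this principle to general feedback channels (Shayevitz and Feder 2011). Sharp multidimensional rates are known when arbitrary subsets may be queried (Zhou and Hero 2021). An argmax query is much more restricted, since it can only translate one fixed partition of space.

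### 1.3. Outline and Contributions

Write $d=n-1$ and $L=\log_n(1/2\varepsilon)$, so that the counting bound is $dL$.

*Balanced queries keep the candidate set round.* Section 2 defines the query rule. It proves that the diameter of the candidate set falls at the same exponential rate as the $d$-th root of its volume.

*Policies that attain the counting bound.* Section 3 gives a polynomial-time policy that uses $dL+O(n\log n\log(n/\beta))$ queries and fails with probability at most $\beta$. It also gives a deterministic policy that always succeeds within $dL+O(n^2\log^2n)$ queries.

*Exploring agents.* Section 4 determines the leading term of the query complexity when the agent answers uniformly at random with a fixed probability.

*Language-model interfaces.* Section 5 transfers the deterministic bound to interfaces that limit the number and size of the biases.

Section 6 lists what remains open. All proofs are in the Appendix.

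### 1.4. Mathematical Notation

The arms are $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. A point of $\mathbb R^d$ is written $\mathbf s=(s_2,\dots,s_n)$, with the convention $s_1=0$. We put $B=[-\frac12,\frac12]^d$ and $c=(\log n)/d$. Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$. Entropy and mutual information are $H$ and $I$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Principal's Balanced Query

### 2.1. The Query Game with Unobserved Scores

Choices depend only on score differences, so we normalize the first score to zero and assume $\mathbf s^0\in[0,1]^d$. In each round the principal submits $\boldsymbol\pi\in\mathbb R^n$ and observes an arm in $\arg\max_a(s^0_a+\pi_a)$, with ties broken arbitrarily. For a given $\varepsilon\in(0,\frac12)$, a policy *succeeds* if its output satisfies $\|\widehat{\mathbf s}-\mathbf s^0\|_\infty\le\varepsilon$. Let $Q(n,\varepsilon)$ be the least worst-case number of queries of a deterministic policy that always succeeds.

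The first inequality below is the standard counting bound.

**Proposition 1.** *Suppose a randomized policy uses at most $T$ queries and, for every $\mathbf s^0$, fails with probability at most $\beta<1$. Then $T\ge dL+\log_n(1-\beta)$ and $T\ge(1-2\beta)d$. In particular, $Q(n,\varepsilon)\ge d\max\{1,L\}$.*

Following Dogan et al. (2023), define the *slack* of arm $a$ by
$$\ell(\mathbf s,a,\boldsymbol\pi)=\max_{a'\in\mathcal A}(s_{a'}+\pi_{a'})-s_a-\pi_a .$$

**Definition 1.** A *region* is a set $K\subseteq[0,1]^d$ with nonempty interior that is defined by inequalities $s_a-s_{a'}\le h_{aa'}$. A query divides $K$ into the *cells* $K_a=\{\mathbf s\in K:\ell(\mathbf s,a,\boldsymbol\pi)=0\}$, with shares $p_a=\operatorname{vol}K_a/\operatorname{vol}K$. The query is *$\delta$-balanced* if $|np_a-1|\le\delta$ for every $a$.

The cube is a region, and so is every cell with nonempty interior. Let $D(K)$ be the $\ell_\infty$-diameter of $K$, and let $r(K)=(\operatorname{vol}K)^{1/d}$. If $\mathbf s^0\in K$ and $D(K)\le2\varepsilon$, the center of the bounding box of $K$ is a successful output.

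### 2.2. The Slack-Minimizing Query

Let $m$ be a multiple of $n$. Draw $\mathbf x^1,\dots,\mathbf x^m$ independently and uniformly from $K$, and let the labels $a_1,\dots,a_m$ run cyclically through $\mathcal A$. The principal solves the linear program
$$\min_{\boldsymbol\pi,\mathbf y}\ \sum_{i=1}^m y_i\quad\text{s.t.}\quad \pi_{a_i}+x^i_{a_i}+y_i\ge\pi_a+x^i_a\ \ \forall a,i,\qquad\pi_1=0. \tag{1}$$
This program minimizes $\sum_i\ell(\boldsymbol\pi,a_i,\mathbf x^i)$. It is the estimator of Dogan et al. for a fictitious agent who is offered the incentives $\mathbf x^i$ and chooses every arm equally often.

**Proposition 2.** *(i) If $\mathbf S$ has a density on $[0,1]^d$, then $\mathbb E\sum_a\ell(\boldsymbol\pi,a,\mathbf S)$ has a minimizer, and at any minimizer each arm wins with probability $1/n$.*

*(ii) If $m\ge Cn^2\delta^{-2}(n+\log(1/\beta))$, then with probability at least $1-\beta$ every solution of (1) is $\delta$-balanced.*

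### 2.3. Identifiability at a Given Scale

Let $\omega_{aa'}$ be the length of the range of $s_a-s_{a'}$ over $K$. Take a minimum spanning tree of the complete graph on $\mathcal A$ with these weights. We call its edge weights $w_1\ge\dots\ge w_d>0$ the *scales* of $K$. They control the thickened volumes $V(K,z)=\operatorname{vol}(K+zB)$.

**Lemma 1.** *For every region $K$ and every $z>0$:*

*(i) $n^{-2d}\prod_jw_j\le\operatorname{vol}K\le\prod_jw_j$.*

*(ii) $1+D(K)/z\le V(K,z)/z^d\le\prod_j(1+dw_j/z)$.*

*(iii) $V(K,z)/\operatorname{vol}K\ge\prod_j\max\{1,z/(dw_j)\}$.*

*(iv) If $\mathbf x$ is uniform on a convex body containing $K$ and $a\ne a'$, the density of $x_a-x_{a'}$ is at most $d/\omega_{aa'}$.*

Let $N(z)$ be the number of scales that exceed $z$. Deleting the corresponding tree edges partitions the arms into $N(z)+1$ *groups*. We denote this partition by $\mathcal P(z)$. The next result says that a position known to resolution $z$ nearly identifies the group of the winning arm.

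**Proposition 3.** *Fix a region $K$, any query, and $z>0$. For $g\in\mathcal P(n^4z)$ let $G_g=\bigcup_{a\in g}(K_a+zB)$. Then*
$$\sum_g\operatorname{vol}G_g\le(1+\varrho(z))\,V(K,z),\qquad\text{where}\quad\varrho(z)=\sum_{j:\,w_j>n^4z}\frac{n^3z}{w_j}.$$

### 2.4. Finite-Sample Concentration Bound

Suppose an arm is uniformly random and there are $k+1$ groups. By convexity of $x\log x$, the entropy of its group is smallest when $k$ groups are singletons, in which case it equals
$$\phi(k)=\log n-\frac{n-k}{n}\log(n-k).$$
The increments $\gamma_j=\phi(j)-\phi(j-1)=\frac1n\int_{n-j}^{n-j+1}(1+\log x)\,dx$ satisfy
$$\sum_{j=1}^d\gamma_j=cd,\qquad\frac1n\le\gamma_j\le3c,\qquad\gamma_j-\gamma_{j+1}\ge\frac1{n^2}. \tag{2}$$
Informally, $\gamma_j$ is the rate at which the $j$-th largest scale shrinks. These rates have the correct mean $c$, and they favor the large scales. To make this precise, fix $\theta\in(0,\frac14]$ and define
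$$\Xi(K)=\theta^2\!\int_0^\infty\! z^{\theta-1}\log\frac{V(K,z)}{z^d}\,dz,\qquad\Psi(K)=\theta^2\!\int_0^\infty\! z^{-\theta-1}\log\frac{V(K,z)}{\operatorname{vol}K}\,dz .$$
The first potential penalizes long directions, and the second penalizes thin ones.

**Lemma 2.** *Both potentials are finite and positive, and both are at most $2d$ for the unit cube. For every region,*
$$D(K)^\theta\le\Xi(K)\le(1+3\theta^2)n^\theta\sum_jw_j^\theta,\qquad\Psi(K)\ge n^{-\theta}\sum_jw_j^{-\theta}.$$

**Proposition 4.** *Consider a query for which all cells of $K$ are regions.*

*(i) For every probability vector $\mathbf q$ with $|nq_a-1|\le\theta$ for all $a$,*
$$\sum_aq_a\Xi(K_a)\le\Xi(K)-\theta(1-2\theta)n^{-4\theta}\sum_j\gamma_jw_j^\theta .$$

*(ii) If the query is $\theta$-balanced, then*
$$\sum_ap_a\Psi(K_a)\le\Psi(K)+\theta(1+3\theta)n^{4\theta}\sum_j\gamma_jw_j^{-\theta}.$$

The factors $n^{\pm4\theta}$ are losses that could accumulate over time. The following inequalities show that the ordering of the $\gamma_j$ compensates for them when the scales are far apart.

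**Lemma 3.** *(i) If $f_1\ge\dots\ge f_d$, then $\sum_j(\gamma_j-c)f_j\ge(\sum_jf_j-df_d)/(2n^2)$.*

*(ii) If $y_1\ge\dots\ge y_d$ and $|\sum_jy_j|\le d$, then*
$$\sum_j(\gamma_j-c)\,2\sinh y_j\ge\frac{\sum_j2\cosh y_j-10d}{128n}.$$

We measure the shape of a region by the scale-free quantity
$$F(K)=\Xi(K)\,r(K)^{-\theta}+\Psi(K)\,r(K)^\theta .$$

**Proposition 5.** *There is an absolute constant $\kappa>0$ such that the following holds with $\theta=\kappa/\log^2n$ and $\mu=\theta/(1000n)$. For every region and every $\theta$-balanced query,*
$$\sum_ap_aF(K_a)\le(1-\mu)F(K)+80d\mu .$$

The expected shape therefore stays bounded for all time. This converts the decay of the volume into a bound on the error.

**Theorem 1 (Finite-Sample Concentration Bound).** *Let the hidden vector be uniform on $[0,1]^d$, and let $\theta=\kappa/\log^2n$. Suppose each of $T$ queries is $(\theta/T)$-balanced for the current region. Then the final region satisfies*
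$$\mathbb P\big(D(K_T)>2\varepsilon\big)\le110\,d\exp\Big(-\frac{\kappa\,(T-dL)}{d\log n}\Big).$$

## 3. The Sequential Query Policies

### 3.1. Principal's Randomized Policy

Theorem 1 assumes a uniform hidden vector. To handle a fixed $\mathbf s^0$, we add one uniformly random incentive vector to all the queries.

**Algorithm 1 (Slack-Minimizing Search).**

1. Set $\theta=\kappa/\log^2n$ and $T=\lceil d(L+1)+\kappa^{-1}d\log n\,\log(660d/\beta)\rceil$.
2. Draw $\mathbf U$ uniformly from $[0,d]^d$, and set $K=[0,1]^d$. The region $K$ will contain $\mathbf S=(\mathbf s^0+\mathbf U)/n$.
3. Repeat $T$ times:
   - Solve (1) on $K$, with the sample size that Proposition 2 requires for balance $\theta/T$ and failure probability $\beta/(6T)$.
   - Submit $n\boldsymbol\pi+\mathbf U$, observe the arm $a$, and replace $K$ by its cell $K_a$ under $\boldsymbol\pi$.
4. Output $n\mathbf x-\mathbf U$, where $\mathbf x$ is the center of the bounding box of $K$.

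**Theorem 2.** *For every $\mathbf s^0$ and $\beta\in(0,\frac12]$, Algorithm 1 succeeds with probability at least $1-\beta$. It uses at most*
$$dL+Cn\log n\,\log(n/\beta)$$
*queries.*

**Remark 1.** Each round solves one linear program and draws polynomially many points from a polytope with at most $n^2$ facets. After $t$ balanced rounds, this polytope has volume at least $(2n)^{-t}$. Standard samplers (Lovász and Vempala 2006) therefore produce all the points to total variation distance $\beta/100$ in time polynomial in $n$, $L$ and $\log(1/\beta)$, in real arithmetic. The proof of Theorem 2 leaves room for this error.

### 3.2. Principal's Worst-Case Guarantee

An adversary can choose answers that make the region thin, so a deterministic guarantee needs a further argument. Proposition 4(i) holds for unbalanced queries as well. It shows that every query has *some* good answer. A fixed-point argument then gives a query for which *every* answer is good.

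**Lemma 4.** *Let $\Theta$ be a positive function on convex bodies that is monotone under inclusion, translation invariant, and homogeneous of positive degree. Let $K$ be a region and $\tau>0$. Suppose that $\min_a\Theta(K_a)\le\tau$ for every query whose cells are all regions. Then there is a query after which every possible answer confines $\mathbf s^0\in K$ to a region $K'$ with $\Theta(K')\le\tau$.*

**Theorem 3 (Deterministic Query Complexity).** *For all $n\ge2$ and $\varepsilon\in(0,\frac12)$,*
$$(n-1)\log_n\frac1{2\varepsilon}\ \le\ Q(n,\varepsilon)\ \le\ (n-1)\log_n\frac1{2\varepsilon}+Cn^2\log^2n .$$

For large $n$ and moderate precision, we complement this bound with an elementary descending auction. For each fixed $n$ its leading constant is suboptimal, by a factor of about 1.6 at $n=301$, but its additive term is small.

**Proposition 6.** *For every integer $m\ge2$, $\ Q(n,\varepsilon)\le(d+m-1)\lceil\log_m(1/2\varepsilon)\rceil$.*

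**Corollary 1.** *We always have $d\max\{1,L\}\le Q(n,\varepsilon)\le2d\lceil L\rceil$. Moreover, $Q(n,\varepsilon)/(dL)\to1$ as $L\to\infty$, uniformly in $n$.*

## 4. The Exploring Agent's Behavior

Suppose that in each round, independently and with a known probability $\eta\in(0,1)$, the agent reports a uniformly random arm in place of the maximizer. The capacity of this channel is
$$\Gamma=\Big(1-\eta+\frac\eta n\Big)\log\big(n(1-\eta)+\eta\big)+\frac{d\eta}{n}\log\eta .$$
In this section and its proofs, $O(\cdot)$ may depend on $n$ and $\eta$. We first show that every partition of the arms receives its proportional share of the capacity.

**Lemma 5.** *Let $X$ be a uniform arm, $Y$ its noisy report, and $g(X)$ its group in a partition with $k+1$ groups. Then $I(g(X);Y)\ge k\Gamma/d$.*

With noise, the posterior is no longer uniform on a region. We restore this property at the end of each block of queries.

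**Algorithm 2 (One Block of Length $b$).**

1. Start from the uniform prior on the current region $K$.
2. Make $b$ queries. Choose each by Proposition 2(i) for the current posterior, and update by Bayes' rule.
3. For every pair $a,a'$, locate the hidden difference $S_a-S_{a'}$ among the $b$ thresholds $\pi_{a'}-\pi_a$ of these queries. Use bisection, and decide each comparison by repeating a two-arm query.
4. Let $K'$ be the part of $K$ that agrees with all the located intervals.

Step 3 needs only $O(\log b)$ comparisons. If they are correct, the likelihood of the $b$ answers is constant on the interior of $K'$, so the posterior is uniform on $K'$.

**Proposition 7.** *Let $b\ge2$, $\theta=b^{-2}$ and $W(K)=\sum_jw_j^\theta$. Suppose the hidden vector is uniform on $K$ and Step 3 is performed with exact comparisons. Then, for a constant $C_0=C_0(n,\eta)$,*
$$\mathbb E\,W(K')\le\exp\big(-\theta(b\Gamma/d-C_0)\big)\,W(K).$$

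**Theorem 4 (Capacity of Noisy Argmax Queries).** *Fix $n$ and $\eta$, and let $\Lambda=\log(1/\varepsilon)\to\infty$. There is a randomized policy that uses*
$$d\Lambda/\Gamma+O(\Lambda^{2/3}\log^2\Lambda)$$
*queries and, for every $\mathbf s^0$, fails with probability $O(1/\Lambda)$. Every policy with a fixed query budget and failure probability $o(1)$ for all $\mathbf s^0$ needs $(1-o(1))\,d\Lambda/\Gamma$ queries.*

## 5. Application to Language-Model Interfaces

Consider a vocabulary of $v$ tokens. One token has the unique largest logit, which we normalize to zero. It is revealed by one unbiased query, so we treat it as known. The other logits lie in $(-R,0)$. A query may bias at most $d$ tokens, each by an amount in $[-R,R]$, and returns the winning token. The interface considered by Carlini et al. (2024) has $d=300$ and $R=100$.

**Corollary 2.** *Suppose $d$ divides $v-1$ and $\varepsilon<R/2$. Put $L_R=\log(R/2\varepsilon)/\log(d+1)$. The optimal deterministic number of queries per logit, for recovering all $v-1$ logits to accuracy $\varepsilon$, lies between*
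$$L_R-1\qquad\text{and}\qquad L_R+Cd\log^2(d+1).$$

At high precision, such an interface therefore leaks $\log_2(d+1)$ usable bits per query, and the counting bound cannot be raised by any constant factor.

## 6. Conclusions and Outlook

The counting bound for biased argmax queries is tight up to an additive term that is independent of the precision. For an agent who explores uniformly at a constant rate, $\log n$ is replaced by the channel capacity.

Several questions remain. Proposition 1 shows that an additive term of order $n$ is sometimes necessary, and we do not know whether it always suffices. We have not shown that the deterministic and noisy policies can be computed efficiently. Finally, our analysis assumes exact arithmetic and does not optimize constants. At the precision used in the experiments of Carlini et al., our additive terms exceed the leading term, so we claim no improvement on their measured costs.

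## Appendix. Proofs of the Results

### A.1. Results in Section 2

**Proof of Proposition 1.** Let ties favor the lowest index. For a fixed random seed there are at most $n^T$ outputs, and each succeeds on a set of volume at most $(2\varepsilon)^d$. Averaging over seeds gives $1-\beta\le n^T(2\varepsilon)^d$, which is the first bound.

For the second, take $\mathbf s^0=(1,\dots,1)$. Some arm $a\ge2$ appears among the answers with probability at most $T/d$. Whenever it does not appear, lowering $s^0_a$ to zero leaves the transcript unchanged. No output succeeds for both vectors, so $2\beta\ge1-T/d$. ∎

**Proof of Proposition 2.** (i) Up to a positive factor and an additive constant, the objective is
$$\mathbb E\max_a(S_a+\pi_a)-\frac1n\sum_a\pi_a.$$
It is convex, unchanged by a common shift of $\boldsymbol\pi$, and coercive on $\{\pi_1=0\}$. Hence it has a minimizer. Ties have probability zero, so its derivative in $\pi_a$ exists and equals $\mathbb P(a\text{ wins})-1/n$.

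(ii) Program (1) minimizes the empirical version of this objective. Its one-sided derivatives in $\pi_a$ show that, at an optimum, arm $a$ is a maximizer for at least $m/n$ samples and the unique maximizer for at most $m/n$ samples.

These two events are a closed and an open orthant in the $d$ coordinates $(x_a-x_{a'})_{a'\ne a}$, and both have probability $p_a$. Orthants have VC dimension $d$. For a class of VC dimension $d$, all empirical frequencies are within $C\sqrt{(d+\log(1/\beta'))/m}$ of their probabilities, except with probability $\beta'$ (Boucheron et al. 2013, Chapters 6 and 13). Taking $\beta'=\beta/(2n)$ for each of the $2n$ classes gives $|p_a-1/n|\le\delta/n$ for all $a$. ∎

**Proof of Lemma 1.** Root the tree at arm 1. Let $t_j$ be the score of the lower endpoint of edge $j$ minus that of the upper endpoint. Then $\mathbf s=\sum_jt_j\mathbf u_j$, where $\mathbf u_j\in\{0,1\}^d$ indicates the arms below edge $j$. This change of coordinates preserves volume, and in the new coordinates $K$ lies in a box with sides $w_j$.

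(i) The box gives the upper bound. For the lower bound, let $\mathbf o$ be the centroid of $K$. The distance from the centroid of a convex body in $\mathbb R^d$ to a supporting hyperplane is at least $1/(d+1)$ of the width in that direction (Schneider 2014). Given the form of the inequalities defining $K$, it follows that $\mathbf o+\mathbf x\in K$ whenever $|x_a-x_{a'}|\le\omega_{aa'}/n$ for all pairs.

By minimality of the tree, every edge on the tree path from $a$ to $a'$ has weight at most $\omega_{aa'}$. The condition therefore holds if the tree coordinates of $\mathbf x$ satisfy $|t_j|\le w_j/n^2$. This box has volume at least $n^{-2d}\prod_jw_j$.

(ii) The region contains a segment of $\ell_\infty$-length $D(K)$. Sweeping $zB$ along it covers a volume of at least $z^d+z^{d-1}D(K)$.

For the upper bound, let $G$ be a convex body containing a translate of $zB$. Let $\sigma$ be the $(d-1)$-volume of its orthogonal projection along $\mathbf u_j$. The length of the chords of $G$ in this direction is a concave function on the projection, with maximum at least $z\|\mathbf u_j\|_2$. Thus $\operatorname{vol}G\ge z\|\mathbf u_j\|_2\sigma/d$, and
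$$\operatorname{vol}(G+[0,w_j]\mathbf u_j)=\operatorname{vol}G+w_j\|\mathbf u_j\|_2\sigma\le(1+dw_j/z)\operatorname{vol}G.$$
Start from $zB$ and add the $d$ segments in turn. The result contains a translate of $K+zB$.

(iii) The cube $zB$ contains $\sum_j[-\frac z{2d},\frac z{2d}]\mathbf u_j$. Hence $K+zB$ contains $\prod_j(\lfloor z/(dw_j)\rfloor+1)$ translates of $K$, spaced by the vectors $w_j\mathbf u_j$. Their interiors are disjoint.

(iv) Take the largest section of the body on which $x_a-x_{a'}$ is constant. The body contains the two cones from this section to points that minimize and maximize $x_a-x_{a'}$. So the maximal density, times the length of the range, divided by $d$, is at most one. The range has length at least $\omega_{aa'}$. ∎

**Proof of Proposition 3.** Put $k=N(n^4z)$. If $k=0$, there is one group and the claim is immediate. Otherwise, the tree path between arms $a,a'$ in different groups contains a deleted edge, so $\omega_{aa'}\ge w_k$.

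Every $\mathbf x\in K_a+zB$ has slack $\ell(\mathbf x,a,\boldsymbol\pi)\le z$. A point in both $K_a+zB$ and $K_{a'}+zB$ therefore satisfies
$$|x_a+\pi_a-x_{a'}-\pi_{a'}|\le z.$$
By Lemma 1(iv), these points fill at most a fraction $2dz/w_k$ of $K+zB$. The sum of the volumes of the $G_g$ exceeds the volume of their union by at most the total volume of their pairwise intersections. There are $nd/2$ pairs of arms, so the relative excess is at most $n^3z/w_k\le\varrho(z)$. ∎

**Proof of Lemma 2.** For $w>0$, direct integration gives
$$\theta^2\!\int_0^\infty\! z^{\theta-1}\log_+\frac wz\,dz=w^\theta,\qquad\theta^2\!\int_0^\infty\! z^{-\theta-1}\log_+\frac zw\,dz=w^{-\theta}. \tag{3}$$
Since $\log(1+x)\le\log_+x+\min\{x,1/x\}$, we also have
$$\theta^2\!\int_0^\infty\! z^{\theta-1}\log\Big(1+\frac wz\Big)dz\le\Big(1+\frac{2\theta^2}{1-\theta^2}\Big)w^\theta\le(1+3\theta^2)w^\theta .$$
The three displayed bounds of the lemma now follow from Lemma 1(ii) and (iii).

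For the cube, $V=(1+z)^d$, and the substitution $z\mapsto1/z$ gives $\Psi=\Xi\le(1+3\theta^2)d$. Finally, any region contains a translate of $hB$ for some $h>0$. Hence $V(K,z)\le(1+z/h)^d\operatorname{vol}K$, and $\Psi$ is finite. ∎

**Proof of Proposition 4.** Fix $z$ and use the groups of $\mathcal P(n^4z)$. For a positive probability vector $\mathbf q$, put $q_g=\sum_{a\in g}q_a$ and $H_{\mathbf q}=-\sum_gq_g\log q_g$. Jensen's inequality and Proposition 3 give
$$\sum_aq_a\log V(K_a,z)\le\sum_gq_g\log\frac{\operatorname{vol}G_g}{q_g}-H_{\mathbf q}\le\log V(K,z)-H_{\mathbf q}+\varrho(z). \tag{4}$$

(i) The vector $\mathbf q$ is a mixture that gives weight $1-\theta$ to the uniform distribution. By concavity of entropy,
$$H_{\mathbf q}\ge(1-\theta)\,\phi(N(n^4z))=(1-\theta)\sum_{j:\,w_j>n^4z}\gamma_j.$$
Subtract $\log z^d$ from both sides of (4) and integrate against $\theta^2z^{\theta-1}dz$. Index $j$ contributes $-(1-\theta)\theta\gamma_jn^{-4\theta}w_j^\theta$ through the entropy bound. It contributes at most $\theta^2n^{-4\theta}w_j^\theta/n$ through $\varrho$. The claim follows from $1/n\le\gamma_j$.

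(ii) Take $\mathbf q=\mathbf p$ in (4), and use $\operatorname{vol}K_a=p_a\operatorname{vol}K$:
$$\sum_ap_a\log\frac{V(K_a,z)}{\operatorname{vol}K_a}\le\log\frac{V(K,z)}{\operatorname{vol}K}+\big(H(\mathbf p)-H_{\mathbf p}\big)+\varrho(z).$$
The term in parentheses is the conditional entropy of the arm given its group. It is at most
$$\sum_gp_g\log|g|\le(1+\theta)\big(\log n-\phi(N(n^4z))\big)=(1+\theta)\sum_{j:\,w_j\le n^4z}\gamma_j.$$
Integrate against $\theta^2z^{-\theta-1}dz$. Index $j$ contributes $(1+\theta)\theta\gamma_jn^{4\theta}w_j^{-\theta}$ through this bound. It contributes $\theta^2n^{4\theta}w_j^{-\theta}/(n(1-\theta))$ through $\varrho$. The claim again follows from $1/n\le\gamma_j$. ∎

**Proof of Lemma 3.** The sequence $\psi_k=\phi(k)-ck$ vanishes at $0$ and $d$. By (2), its second differences are at most $-1/n^2$, so $\psi_k\ge k(d-k)/(2n^2)$. For nonincreasing $f_j$, summation by parts gives
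$$\sum_j(\gamma_j-c)f_j=\sum_{k=1}^{d-1}\psi_k(f_k-f_{k+1})\ge\frac1{2n^2}\sum_{k=1}^{d-1}k(d-k)(f_k-f_{k+1}). \tag{5}$$
Part (i) follows from $d-k\ge1$.

For (ii), let $f_j=2\sinh y_j$ and $m=\lceil d/2\rceil$, and put
$$\Delta=\sum_j|f_j-f_m|=\sum_{k=1}^{d-1}\min\{k,d-k\}(f_k-f_{k+1}).$$
Since $\max\{k,d-k\}\ge d/2\ge n/4$, the right side of (5) is at least $\Delta/(8n)$.

Let $u=|y_m|$. We claim that $de^u\le e^2(2\Delta+d)$. This is clear if $u\le2$. Suppose that $y_m=u>2$; the case $y_m<-2$ is symmetric. At least $d/2$ of the $y_j$ are at least $u$, while their total is at most $d$. So there are $h\le d/2$ negative entries, and their absolute values sum to at least $d(u-2)/2$. By Jensen's inequality and the monotonicity of $\sinh(x)/x$,
$$\Delta\ge2h\sinh\frac{d(u-2)}{2h}\ge d\sinh(u-2)\ge\frac d2(e^{u-2}-1).$$
This proves the claim. Consequently,
$$\sum_j2\cosh y_j\le\sum_j|f_j|+2d\le\Delta+de^u+2d\le16\Delta+10d,$$
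which gives (ii). ∎

**Proof of Proposition 5.** Put $\xi=\theta\log n=\kappa/\log n$, and take $\kappa$ sufficiently small throughout. Write $r=r(K)$, $X=\Xi(K)r^{-\theta}$, $Y=\Psi(K)r^\theta$ and $y_j=\theta\log(w_j/r)$. Lemma 1(i) gives $0\le\sum_jy_j\le2d\xi\le d$. Lemma 2 gives
$$X\le(1+C\xi)\sum_je^{y_j},\qquad Y\ge(1-C\xi)\sum_je^{-y_j}. \tag{6}$$

We have $r(K_a)=rp_a^{1/d}$, $|\log(np_a)|\le2\theta$ and $\theta c\le\xi$. Hence
$$(r/r(K_a))^\theta\le1+\theta c(1+C\xi),\qquad(r(K_a)/r)^\theta\le1-\theta c(1-C\xi).$$
Combining these bounds with Proposition 4 for $\mathbf q=\mathbf p$ yields
$$\begin{aligned}\sum_ap_aF(K_a)-(1-\mu)F(K)\le{}&\big[\theta c(1+C\xi)+\mu\big]X-\big[\theta c(1-C\xi)-\mu\big]Y\\&-\theta(1-C\xi)\sum_j\gamma_je^{y_j}+\theta(1+C\xi)\sum_j\gamma_je^{-y_j}.\end{aligned}$$
Both square brackets are positive, because $\mu\le\theta c/500$. Apply (6) and $\gamma_j\le3c$. The right side is then at most
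$$-\theta\sum_j(\gamma_j-c)\,2\sinh y_j+(C\theta c\xi+\mu)\sum_j2\cosh y_j .$$
Since $c\xi=\kappa/d\le2\kappa/n$, a small absolute $\kappa$ ensures $C\theta c\xi+\mu\le\theta/(128n)$. By Lemma 3(ii), the expression is at most $10d\theta/(128n)\le80d\mu$. ∎

**Proof of Theorem 1.** Given the history, the hidden vector is uniform on the current region, so answer $a$ has probability $p_a$. Lemma 2 gives $F(K_0)\le4d$. By Proposition 5 and induction, $\mathbb EF(K_T)\le80d$.

Balance gives $r(K_T)\le((1+\theta/T)/n)^{T/d}\le e^{1-cT}$. Also $D(K_T)^\theta\le F(K_T)r(K_T)^\theta$ and $2\varepsilon=e^{-cdL}$. Markov's inequality therefore yields
$$\mathbb P(D(K_T)>2\varepsilon)\le80d\,e^\theta e^{-\theta c(T-dL)}.$$
Finally, $80e^\theta\le110$ and $\theta c=\kappa/(d\log n)$. ∎

### A.2. Results in Section 3

**Proof of Theorem 2.** The answer to $n\boldsymbol\pi+\mathbf U$ is a maximizer of $\mathbf S+\boldsymbol\pi$. Ties have probability zero, so the sequence of regions depends on $(\mathbf s^0,\mathbf U)$ only through $\mathbf S$. The output succeeds if $D(K_T)\le2\varepsilon/n$.

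First suppose that $\mathbf S$ is uniform on the unit cube. Compare the run with one in which any insufficiently balanced query is replaced by an exactly balanced one from Proposition 2(i). The runs differ with probability at most $\beta/6$. Theorem 1, applied at accuracy $\varepsilon/n$, shows that the modified run has $D(K_T)>2\varepsilon/n$ with probability at most $\beta/6$.

The actual $\mathbf S$ is uniform on a subcube of side $d/n$, so its density is at most $(n/d)^d\le e$. The failure probability is thus at most $e\beta/3<\beta$. ∎

**Proof of Lemma 4.** We use the following form of the Knaster–Kuratowski–Mazurkiewicz lemma (Scarf 1967). If closed sets $E_1,\dots,E_n$ cover the probability simplex, and $E_a$ contains the face $\{x_a=0\}$ for every $a$, then the sets have a common point.

Associate the query $\boldsymbol\pi=n\mathbf x$ with a point $\mathbf x$ of the simplex. Let $E_a$ be the set of $\mathbf x$ for which $K_a$ has empty interior or $\Theta(K_a)\le\tau$. By hypothesis these sets cover the simplex. If $x_a=0$, some other incentive exceeds $\pi_a$ by more than one, so $K_a$ is empty and $\mathbf x\in E_a$.

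To see that $E_a$ is closed, take $\mathbf x\notin E_a$. Shrink $K_a$ slightly toward an interior point. By homogeneity, the shrunken body still has $\Theta>\tau$. On this compact body, arm $a$ wins by a positive margin. The body therefore lies in the cell of $a$ for all nearby queries, and by monotonicity these queries are also outside $E_a$.

Take the query at a common point. The cells with nonempty interior cover $K$, since their union is closed and has full measure in $K$. Lower the incentives of all the other arms by one. Those arms can then never win, and the remaining cells are unchanged. Each remaining cell has $\Theta\le\tau$. ∎

**Proof of Theorem 3.** The lower bound is Proposition 1. For the upper bound, take $\theta=\kappa'/(n\log^2n)$ with a small absolute constant $\kappa'$. Put $\xi=\theta\log n$, $\lambda=e^{-\theta c}$ and $\nu=\theta/(4n^2)<\lambda$.

Consider any query whose cells are all regions. Apply Proposition 4(i) with uniform $\mathbf q$, and then Lemma 3(i) with $f_j=w_j^\theta$. Lemma 1(i) gives $w_d\le n^2r(K)$. Together with Lemma 2, this yields
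$$\frac1n\sum_a\Xi(K_a)\le\Big[1-\theta(1-C\xi)\Big(c+\frac1{2n^2}\Big)\Big]\Xi(K)+\frac{\theta d}{2n^2}\,r(K)^\theta .$$
Since $c\xi\le2\kappa'/n^2$, the bracket is at most $1-\theta c-\nu\le\lambda-\nu$ for small $\kappa'$. Using also the concavity of $x^{\theta/d}$, we obtain
$$\frac1n\sum_a\Xi(K_a)\le(\lambda-\nu)\Xi(K)+2d\nu\,r(K)^\theta,\qquad\frac1n\sum_ar(K_a)^\theta\le\lambda\,r(K)^\theta. \tag{7}$$

For $k\ge0$, define
$$\Theta_k(K)=(\lambda-\nu)^k\,\Xi(K)+2d\big(\lambda^k-(\lambda-\nu)^k\big)r(K)^\theta .$$
The definitions of $\Xi$ and $r$ extend to all convex bodies. Each $\Theta_k$ is positive, monotone, translation invariant and homogeneous of degree $\theta$. Substituting (7) gives
$$\frac1n\sum_a\Theta_k(K_a)\le\Theta_{k+1}(K).$$
By Lemma 4, the principal can force the next region $K'$ to satisfy $\Theta_k(K')\le\Theta_{k+1}(K)$. Do this for $k=T-1,\dots,0$, starting from the cube $K_0$. Lemma 2 gives
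$$D(K_T)^\theta\le\Theta_0(K_T)\le\Theta_T(K_0)\le2d\lambda^T .$$
Hence $D(K_T)\le2\varepsilon$ once $T\ge dL+\log(2d)/(\theta c)$. The last term equals $nd\log n\log(2d)/\kappa'$. ∎

**Proof of Proposition 6.** Suppose each score $s^0_a$ with $a\ge2$ is known to lie in $[l_a,l_a+h]$. Divide these intervals into $m$ equal bins, numbered from $0$. Mark all these arms as unplaced and set $k=m-1$.

Submit $\pi_1=0$, with $\pi_a=-(l_a+kh/m)$ for unplaced arms and $\pi_a=-2$ for placed arms. If an unplaced arm wins, place it in bin $k$. If arm 1 wins, decrease $k$ by one. When $k=0$, place all remaining arms in bin $0$.

Throughout, every unplaced arm has $s^0_a\le l_a+(k+1)h/m$, so all placements are correct. The pass uses at most $d+m-1$ queries and divides $h$ by $m$. Repeat until $h\le2\varepsilon$. ∎

**Proof of Corollary 1.** The first claim follows from Proposition 1 and from Proposition 6 with $m=n$. Taking $m=\lceil n/\log n\rceil$ instead gives
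$$\frac{Q(n,\varepsilon)}{dL}\le\Big(1+\frac{m-1}d\Big)\Big(\frac{\log n}{\log m}+\frac1L\Big).$$
Given $\delta>0$, this is at most $1+\delta$ when both $n$ and $L$ exceed thresholds that depend only on $\delta$. Theorem 3 covers the finitely many smaller values of $n$. ∎

### A.3. Results in Section 4

**Proof of Lemma 5.** Put $\alpha=n(1-\eta)/\eta$. A group of size $x$ contributes to $I(g(X);Y)$ its probability $x/n$, times the divergence of the conditional law of $Y$ from the uniform law. This contribution is
$$f(x)=\frac\eta{n^2}\,x(x+\alpha)\log\Big(1+\frac\alpha x\Big)+\frac xn\log\eta .$$
We have $f(1)=\Gamma/n$ and $f(n)=0$. With $u=1+\alpha/x\ge1$,
$$f''(x)=\frac\eta{n^2}\Big(2\log u-u+\frac1u\Big)\le0 .$$
Hence $f(x)\ge(n-x)\Gamma/(nd)$ on $[1,n]$. The $k+1$ group sizes add up to $n$, so summing gives $k\Gamma/d$. ∎

**Proof of Proposition 7.** Fix $z>0$. Let $Z$ be the cube containing the hidden vector $\mathbf S$ in a fixed grid of side $z$. Put $J(K,z)=\sum_j\log_+(w_j/z)$.

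*Entropy and scales.* The grid cubes that meet $K$ lie in $K+2zB$. By Lemma 1(ii), there are at most $(n+1)^de^{J(K,z)}$ of them. In tree coordinates, the intersection of $K$ with one cube lies in a box with sides $\min\{w_j,2z\}$. By Lemma 1(i), its probability is at most $(2n^2)^de^{-J(K,z)}$. Thus, for a uniform point of any region,
$$|H(Z)-J(K,z)|\le d\log(2n^2). \tag{8}$$

*Information in one query.* Put $M=n^{2b+3}$, and use the groups $\mathcal P(Mz)$ of $K$ throughout the block. Condition on the answers before round $t$. The true maximizer $X_t$ and the answer $Y_t$ are both uniform. Each Bayes update thus multiplies the density by at most $n$, so the posterior density is at most $n^b/\operatorname{vol}K$.

Let $\widehat g_t$ be the group of the lowest-index maximizer at the center of $Z$. If $\widehat g_t\ne g(X_t)$, then $|S_a+\pi_a-S_{a'}-\pi_{a'}|\le z$ for two arms in different groups. These arms have $\omega_{aa'}>Mz$. By Lemma 1(iv) and a union bound, this event has probability at most $n^{b+3}/M=n^{-b}$.

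Fano's inequality gives $H(g(X_t)\mid\widehat g_t)\le n^{-b}(1+(b+1)\log n)$. Given the earlier answers, $\widehat g_t$ is a function of $Z$. Lemma 5 therefore implies
$$I(Z;Y_t\mid Y_1,\dots,Y_{t-1})\ge N(Mz)\,\Gamma/d-n^{-b}\big(1+(b+1)\log n\big).$$
Summing over the block gives $I(Z;Y_1,\dots,Y_b)\ge bN(Mz)\Gamma/d-O(1)$.

*Integration over scales.* Given the answers and $K'$, the vector $\mathbf S$ is uniform on $K'$. Conditioning on $K'$ cannot increase entropy. Applying (8) to both regions gives, uniformly in $z$, $K$ and $b$,
$$\mathbb EJ(K',z)\le J(K,z)-\frac{b\Gamma}dN(Mz)+O(1).$$
A minimum spanning tree minimizes the largest edge weight, so $w_1(K')\le w_1(K)$. Both $J$ terms therefore vanish for $z\ge w_1(K)$. Integrate against $\theta^2z^{\theta-1}dz$ over $(0,w_1(K))$ and use (3):
$$\mathbb EW(K')\le\Big(1-\theta\,\frac{b\Gamma}d\,M^{-\theta}+O(\theta)\Big)W(K).$$
Since $M^{-\theta}\ge1-O(1/b)$, the claim follows. ∎

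**Proof of Theorem 4.** Apply the random shift of Algorithm 1. At the cost of a factor $e$ in the failure probability, we may assume that $\mathbf S$ is uniform on the cube and aim for $D\le2\varepsilon/n$. Take $b=\lceil\Lambda^{1/3}\rceil$ and run
$$k=\Big\lceil\frac{\Lambda+2\log n+b^2\log\Lambda}{b\Gamma/d-C_0}\Big\rceil$$
blocks. With exact comparisons, Proposition 7 shows that the final region has $\mathbb EW\le d\,e^{-\theta k(b\Gamma/d-C_0)}$. Summing along tree paths gives $D\le dw_1$. By Markov's inequality,
$$\mathbb P(D>2\varepsilon/n)\le\mathbb P(w_1>\varepsilon/n^2)\le d/\Lambda .$$
The balanced queries number $kb=d\Lambda/\Gamma+O(\Lambda^{2/3}\log\Lambda)$.

There are $O(k\log b)$ comparisons. To compare $S_a-S_{a'}$ with a threshold, set $\pi_{a'}-\pi_a$ to that threshold and make the other incentives too low to win. Repeat this query $\lceil4\log\Lambda/(1-\eta)^2\rceil$ times, and choose the more frequent of $a$ and $a'$. By Hoeffding's inequality, the decision is wrong with probability at most $\Lambda^{-2}$. If the decisions leave no region, stop and declare failure.

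The run thus agrees with the exact one except with probability $O(1/\Lambda)$. The comparisons use $O(\Lambda^{2/3}\log^2\Lambda)$ queries.

For the converse, draw $\mathbf s^0$ uniformly from a grid of spacing $3\varepsilon$ with at least $(3\varepsilon)^{-d}$ points. A successful output identifies the point. Given the past and the policy's seed, each answer carries at most $\Gamma$ nats about it. If the failure probability is $\beta$, Fano's inequality gives
$$T\Gamma\ge(1-\beta)\,d\log(1/3\varepsilon)-\log2.\qquad∎$$

### A.4. Result in Section 5

**Proof of Corollary 2.** Divide the $v-1$ tokens into batches of size $d$. For each batch, use the top token as arm 1. After translating and rescaling the other scores, apply Theorem 3 at accuracy $\varepsilon/R$.

It remains to implement an arbitrary query $\boldsymbol\pi$, expressed in the original units. Put $h=\max\{\pi_1,\max_{a\ge2}\pi_a-R\}$. Leave the top token unbiased, and give token $a$ of the batch the bias $\max\{\pi_a-h,-R\}\in[-R,R]$. Clipped tokens and tokens outside the batch have negative totals, so they cannot win.

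If $h=\pi_1$, the totals of the top token and of all unclipped tokens in the batch are shifted equally. If $h>\pi_1$, some token has bias $R$ and a positive total, so the top token wins under neither query. In both cases the clipped tokens also lose under $\boldsymbol\pi$, and the set of maximizers is unchanged. This proves the upper bound.

For the lower bound, reveal the identities and order of the $d$ next-largest tokens. Some such ordering occupies a fraction at least $v^{-d}$ of $(-R,0)^{v-1}$. Given this ordering, the best unbiased token is known for every query, so a query has at most $d+1$ possible answers outside a null set. Hence
$$(d+1)^T(2\varepsilon)^{v-1}\ge R^{v-1}v^{-d},$$
and therefore
$$\frac T{v-1}\ge L_R-\frac{d\log v}{(v-1)\log(d+1)}\ge L_R-1 .$$
The last step holds because $(\log x)/(x-1)$ is decreasing and $v\ge d+1$. ∎
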